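\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{propo}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{define}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\CB}{\mathcal{C}_B}
\newcommand{\tb}{\bar{\theta}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\mn}[1]{\|#1\|_{2,\infty}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{On the Number of Heads Needed to Train\\ Multi-head Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
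\maketitle

\begin{abstract}
Deora, Ghaderi, Taheri and Thrampoulidis proved that gradient descent trains a softmax attention layer, and generalizes from $n$ samples, if the data have tangent-kernel margin $\gamma$ at initialization and the layer has $H\gtrsim d^4\log^6(n)/\gamma^6$ heads. We show that the correct order under their assumptions is $\log^2(n)/\gamma^4$, with no dependence on the token dimension $d$. Above this threshold, gradient descent with a constant step-size drives the training loss to zero, and after polynomially many steps it attains the minimax expected test error $O(1/(\gamma^2n))$. Below the threshold, there are data and an admissible initialization for which part of the training set is misclassified at every iteration. The two bounds also match in the context length, the token norm and the decoder norm. The upper bounds come from general theorems for an arbitrary target at distance $D$ from an initialization with bounded heads. These lower the number of heads from order $D^6$ to order $D^4$, and the exponent $4$ is optimal.
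\end{abstract}

\section{Introduction}\label{sec:intro}

The training objective of an attention layer is non-convex, but it comes closer to being convex as heads are added. \citet{deora} turned this observation into finite-time guarantees for gradient descent (GD) on the logistic loss. Their main theorems compare GD with an arbitrary target parameter at distance $D$ from initialization, and require $H\gtrsim d^4D^6$ heads. If the neural tangent kernel (NTK) features at initialization separate the data with margin $\gamma$, the requirement for $K$ iterations becomes $H\gtrsim d^4\log^6(K)/\gamma^6$.

These results do not say how many heads GD actually needs. The condition grows with the dimension and with the training horizon, so it does not give convergence to zero loss for any fixed layer. The permitted step-size shrinks with the same quantities, which weakens the generalization bound. There is also no accompanying lower bound.

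In this paper we keep the model, the algorithm and the assumptions of \citet{deora}, and determine the worst-case number of heads up to an absolute constant. For context length $T$, token norm $R$ and initial decoder norm $B$, it is
\begin{equation}\label{eq:Hstar}
H_\star=\frac{T\,R^{10}B^2\log^2 n}{\gamma^4}.
\end{equation}

\paragraph{Contributions.}
In Section~\ref{sec:bounds} we bound the derivatives of the layer independently of $d$, and derive two inequalities for the loss. They involve the loss only at two given points, and so avoid the local quasi-convexity condition used in earlier stability analyses.

Sections~\ref{sec:train} and~\ref{sec:gen} contain the general training and generalization bounds, Theorems~\ref{thm:train} and~\ref{thm:gen}. They have a free parameter $\lambda>0$. The number of heads must be at least of order $D^4/\lambda^2$, the generalization gap is of order $D^2/((1+\lambda)n)$, and the price is a factor $e^\lambda$ on the loss of the target. A constant $\lambda$ already strengthens the main theorems of \citet{deora}.

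In Section~\ref{sec:good} we assume NTK separability and take $\lambda$ of order $\log K$. With $H\gtrsim H_\star$, suitable stopping times give test loss $O(\log (n)/(\gamma^2n))$ and test error $O(1/(\gamma^2n))$ (Corollary~\ref{cor:good}). The same number of heads gives a training guarantee at \emph{every} horizon (Theorem~\ref{thm:all}).

Section~\ref{sec:lower} proves lower bounds. For $H\lesssim H_\star$, GD can misclassify $\sqrt n-2$ training samples forever, and its expected test error can stay above $n^{-3/4}/24$ (Theorem~\ref{thm:lower}). We also show that the exponent in $H\gtrsim D^4$ and the test-error rate are optimal. Table~\ref{tab} summarizes the comparison. Section~\ref{sec:sketch} outlines the arguments, and the appendix contains complete proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
 & \citet{deora} & \citet{taheri} & This paper\\
\midrule
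Model & attention & two-layer network & attention\\
Sufficient heads or width & $d^4\log^6(n)/\gamma^6$ & $\log^4(n)/\gamma^4$ & $\log^2(n)/\gamma^4$\\
Necessary heads or width & -- & -- & $\log^2(n)/\gamma^4$\\
Step-size & $\gamma^2/(d^3\log^2n)$ & $1$ & $1$\\
Expected test loss & $d^3\log^4(n)/(\gamma^4n)$ & $\log^2(n)/(\gamma^2n)$ & $\log(n)/(\gamma^2n)$\\
Expected test error & $d^3\log^4(n)/(\gamma^4n)$ & $\log^2(n)/(\gamma^2n)$ & $1/(\gamma^2n)$\\
Training bound for all $K$ at fixed size & no & no & yes\\
\bottomrule
\end{tabular}
\caption{Orders of the guarantees under NTK margin $\gamma$, when $T$, $R$, $B$ and the initial output are $O(1)$. The first column uses the explicit step-size condition in the appendix of \citet{deora}.}
\label{tab}
\end{table}

\paragraph{Related work.}
The closest works are \citet{deora} and \citet{taheri}. The latter treats smooth two-layer networks with a fixed outer layer. It requires width of order $D^4$ in general, and $\log^4(K)/\gamma^4$ under NTK separability. The approach has been extended to deep networks \citep{mazumdar} and to Kolmogorov--Arnold networks \citep{wang}. Like these papers, we use on-average model stability \citep{lei}; see also \citet{richards}.

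The NTK margin assumption goes back to \citet{nitanda} and \citet{ji}. Two ideas that we use appear in \citet{ji}: comparing with the target through the linearization at the current iterate, and bounding the movement of each unit by the accumulated derivative of the loss. For ReLU networks, \citet{munteanu} improve the dependence of the width on the margin by a coupled random initialization, and give lower bounds for NTK-based analyses. \citet{telgarsky} obtains a test error of order $1/(\gamma^2n)$ for the best iterate of one-pass stochastic gradient descent on ReLU networks. Our analysis of late iterations adapts the normalized-margin argument of \citet{lyu} to a model that is homogeneous in only one block of its parameters.

For attention, \citet{arda} analyze projected GD with the square loss. Their width is logarithmic in $n$ but polynomial in the inverse accuracy. They bound the derivatives of softmax by writing them as covariances, as we do in Proposition~\ref{prop:model}; related bounds appear in \citet{chen}. \citet{song} observe that softmax attention can have suboptimal local solutions. We know of no earlier lower bound on the number of heads that GD needs under an NTK margin.

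\section{Preliminaries}\label{sec:setup}

\paragraph{Notation.}
The softmax map $\varphi$ acts on each row of a matrix. The norm $\|\cdot\|$ is the Euclidean (Frobenius) norm for parameters and gradients, and the operator norm for Hessians. We write $a\vee b=\max\{a,b\}$, and $e_j$ for a standard basis vector. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, except in informal comparisons where $T,R,B$ are held fixed.

\paragraph{Multi-head self-attention.}
An input $X\in\R^{T\times d}$ has tokens $x_1,\dots,x_T$ as its rows. Head $h$ has a decoder $U_h\in\R^{T\times d}$ and a key-query matrix $W_h\in\R^{d\times d}$. The model of \citet{deora} is
\begin{equation}\label{eq:model}
\Phi(X;\theta)=\frac1{\sqrt H}\sum_{h=1}^H\inp{U_h}{\varphi(XW_hX^\top)X},\qquad \theta=(U_h,W_h)_{h\in[H]}.
\end{equation}
We let $U=(U_h)_{h\in[H]}$, $\mn{U}=\max_h\|U_h\|$ and $\mn{\theta}=\max_h\|(U_h,W_h)\|$. The following assumption is in force throughout.

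\begin{assumption}[Bounded data]\label{ass:data}
Labels lie in $\{\pm1\}$, and every token has norm at most $R$, where $R\ge1$.
\end{assumption}

\paragraph{Training.}
Let $\ell(z)=\log(1+e^{-z})$. For a training set $(X_i,y_i)_{i\in[n]}$, put $f_i(\theta)=y_i\Phi(X_i;\theta)$ and
\[
\Lh(\theta)=\frac1n\sum_i\ell(f_i(\theta)),\qquad \Gh(\theta)=\frac1n\sum_i|\ell'(f_i(\theta))|.
\]
GD updates all decoders and all key-query matrices by $\theta_{k+1}=\theta_k-\eta\nabla\Lh(\theta_k)$, with $\eta>0$. The decoder block of $\theta_k$ is $U^{(k)}$. The test loss is $L(\theta)=\E\,\ell(y\Phi(X;\theta))$ and the test error is $\err(\theta)=\Pr(y\Phi(X;\theta)\le0)$. In statements about these, the training samples are i.i.d.\ copies of $(X,y)$ and $\theta_0$ does not depend on them.

We use the elementary facts
\begin{equation}\label{eq:logistic}
0\le\ell''\le\tfrac14,\qquad \ell''(z)\le|\ell'(z)|\le\ell(z)\le e^{-z},\qquad |\ell'|\le 1.
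\end{equation}
In particular $\log\ell$ and $\log|\ell'|$ are $1$-Lipschitz, and $\Gh\le\min\{1,\Lh\}$.

\section{Dimension-free gradient and Hessian bounds}\label{sec:bounds}

The results of this section are proved in Appendix~\ref{app:A}.

\begin{propo}[Model bounds]\label{prop:model}
For every $\theta$ and every $X$ satisfying Assumption~\ref{ass:data},
\[
\|\nabla_{U_h}\Phi\|\le\frac{\sqrt T R}{\sqrt H},\qquad
\|\nabla\Phi\|^2\le TR^2+\frac{TR^6\|U\|^2}{H},\qquad
\|\nabla^2\Phi\|\le\frac{\sqrt TR^3\,(1+2R^2\mn{U})}{\sqrt H}.
\]
\end{propo}

For $B\ge1$, define a convex set and two constants:
\begin{equation}\label{eq:constants}
\CB=\{\theta:\mn{U}\le2B\},\qquad \beta=\sqrt{5T}\,R^3B,\qquad \kappa=\frac{5\sqrt T R^5B}{\sqrt H}.
\end{equation}
The set $\CB$ does not constrain the key-query matrices. We have $\kappa\le\beta^2$, and Proposition~\ref{prop:model} gives
\begin{equation}\label{eq:onC}
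\|\nabla\Phi\|\le\beta\ \text{ and }\ \|\nabla^2\Phi\|\le\kappa\quad\text{on }\CB,\qquad\qquad \|\nabla_{U_h}\Phi\|\le\kappa/5\quad\text{everywhere}.
\end{equation}
The next two lemmas take the place of convexity in the training and generalization analyses.

\begin{lemma}[Comparison with a target]\label{lem:compare}
If $\theta,\tb\in\CB$ and $\kappa\|\theta-\tb\|^2\le\lambda$, then
\[
\inp{\nabla\Lh(\theta)}{\theta-\tb}\ \ge\ \Lh(\theta)+\frac\lambda2\,\Gh(\theta)-e^{\lambda}\Lh(\tb).
\]
\end{lemma}

\begin{lemma}[Expansiveness of a GD step]\label{lem:expand}
If $\theta,\theta'\in\CB$ and $\eta\le1/(2\beta^2)$, then
\[
\big\|(\theta-\eta\nabla\Lh(\theta))-(\theta'-\eta\nabla\Lh(\theta'))\big\|\le\Big(1+\frac{\eta\kappa}{2}\big(\Gh(\theta)+\Gh(\theta')\big)\Big)\|\theta-\theta'\|.
\]
\end{lemma}

The corresponding estimates of \citet{taheri} and \citet{deora} contain the maximum of the loss on the segment between the two points. That maximum is controlled by requiring $\kappa\|\theta-\theta'\|^2\lesssim1$. Neither lemma above needs this restriction.

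\section{Main results}\label{sec:main}

\subsection{Training bounds}\label{sec:train}

We begin with the bound for an arbitrary target. Its proof is in Appendix~\ref{app:train}.

\begin{theo}[Training loss]\label{thm:train}
Let $K\ge1$, $B\ge1$ and $\lambda>0$, and suppose $\mn{U^{(0)}}\le B$. Take any target $\tb\in\CB$ and put $D=\|\tb-\theta_0\|$. Assume
\begin{equation}\label{eq:cond}
\sqrt H\ge\frac{25\sqrt T R^5B\,D^2}{\lambda},\qquad \eta\le\frac1{2\beta^2},\qquad \eta K e^\lambda\Lh(\tb)\le2D^2 .
\end{equation}
Then $\theta_k\in\CB$ and $\|\theta_k-\theta_0\|\le4D$ for all $k\le K$. Moreover,
\begin{align}
\Lh(\theta_K)\le\frac1K\sum_{k=1}^K\Lh(\theta_k)&\le\frac43e^\lambda\Lh(\tb)+\frac{2D^2}{3\eta K},\label{eq:trainbound}\\
\eta\sum_{k=0}^{K-1}\Gh(\theta_k)&\le\frac{5D^2}{1+\lambda}.\label{eq:Gsum}
\end{align}
\end{theo}

For $\lambda=2/5$, the right side of \eqref{eq:trainbound} is at most $2\Lh(\tb)+5D^2/(4\eta K)$, which is the bound in Theorem~1 of \citet{deora}. With $M=3D+\mn{\tb}$, the explicit version of that theorem requires at least
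\[
\sqrt H\ge108\,d^2\sqrt TR^5MD^2,\qquad \eta\le\frac1{20\,d^3T^2R^{12}M^2},\qquad \eta K\Lh(\tb)\le D^2 .
\]
Whenever $M\ge1$, these conditions imply the hypotheses of Theorem~\ref{thm:train} with $B=M$ and $\lambda=2/5$. In the main case of interest the initial and target heads are bounded, so we may take $B=O(1)$ instead. The number of heads then drops from $d^4D^6$ to $D^4$, and the smoothness restriction on the step-size relaxes from $1/(d^3D^2)$ to a constant. A larger $\lambda$ reduces the number of heads further.

\subsection{Generalization bounds}\label{sec:gen}

The same conditions control the test loss and the test error; see Appendix~\ref{app:gen}.

\begin{theo}[Generalization]\label{thm:gen}
Fix $K,B,\lambda,\eta$. Suppose the hypotheses of Theorem~\ref{thm:train} hold almost surely, for a target that may depend on the training set. Let
\[
\Gamma=\frac{28\,\beta^2\,\E[D^2]}{(1+\lambda)\,n}.
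\]
Then, for every $a>0$,
\[
\E\big[L(\theta_K)-\Lh(\theta_K)\big]\le\Gamma\qquad\text{and}\qquad \E\big[\err(\theta_K)\big]\le2e^a\,\E\big[\Lh(\theta_K)\big]+\frac\Gamma a .
\]
\end{theo}

Theorem~2 of \citet{deora} gives a gap of order $D^2/(\eta n)$, which is at least of order $d^3D^4/n$ for the step-sizes allowed there. The bound $\Gamma$ has no factor $1/\eta$, and it improves as $\lambda$ grows.

\subsection{Bounds under good initialization}\label{sec:good}

We use the conditions of Definition~1 of \citet{deora}, with two changes. We bound only the decoders in P1, and we normalize the separator in P3 to norm $1$ instead of $\sqrt2$.

\begin{define}[Good initialization]\label{def:good}
Let $B,B_\Phi\ge1$ and $\gamma>0$. The point $\theta_0$ is $(B,B_\Phi,\gamma)$-good for a training set if:
\begin{itemize}
\item[P1.] $\mn{U^{(0)}}\le B$;
\item[P2.] $|\Phi(X_i;\theta_0)|\le B_\Phi$ for all $i\in[n]$;
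\item[P3.] some unit vector $\theta_\star$ satisfies $\inp{\nabla f_i(\theta_0)}{\theta_\star}\ge\gamma$ for all $i\in[n]$.
\end{itemize}
\end{define}

By \eqref{eq:onC}, these conditions force $\gamma\le\beta$. Define
\[
\Lambda_K=B_\Phi+\log(1\vee\gamma^2\eta K).
\]

\begin{coro}[Bounds under good initialization]\label{cor:good}
Let $\theta_0$ be $(B,B_\Phi,\gamma)$-good, let $\eta\le1/(2\beta^2)$ and $K\ge 1$, and assume
\begin{equation}\label{eq:Hcor}
\sqrt H\ge\frac{125\sqrt TR^5B\,\Lambda_K}{\gamma^2}.
\end{equation}
\begin{itemize}
\item[(i)] We have $\theta_K\in\CB$ and $\Lh(\theta_K)\le4\Lambda_K^2/(\gamma^2\eta K)$.
\item[(ii)] If $\theta_0$ is $(B,B_\Phi,\gamma)$-good almost surely, then $\E[L(\theta_K)-\Lh(\theta_K)]\le140\beta^2\Lambda_K/(\gamma^2n)$.
\item[(iii)] If in addition $\gamma^2\eta K\ge n^2\vee e^{B_\Phi}$, then $\E[\err(\theta_K)]\le1408\,\beta^2/(\gamma^2n)$.
\end{itemize}
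\end{coro}

For example, let $B_\Phi\le\log n$ and $\eta=1/(2\beta^2)$. After $K=\lceil n\log n\rceil$ steps the expected test loss is $O(\beta^2\log(n)/(\gamma^2n))$. After $K=\lceil n^2/(\gamma^2\eta)\rceil$ steps the expected test error is $O(\beta^2/(\gamma^2n))$. In both cases \eqref{eq:Hcor} holds once $H$ exceeds a constant multiple of $H_\star$.

Condition \eqref{eq:Hcor} still depends on $K$. For the training loss, this dependence can be removed.

\begin{theo}[Training loss at every horizon]\label{thm:all}
Let $\theta_0$ be $(B,B_\Phi,\gamma)$-good, let $\eta\le1/(2\beta^2)$, and assume
\[
\sqrt H\ge\frac{3000\sqrt TR^5B\,(B_\Phi+\log n)}{\gamma^2}.
\]
Put $\mu=\gamma^2/(500\sqrt TR^5B^2)$. Then, for all $K\ge1$,
\[
\Lh(\theta_K)\le\frac1{\eta K}\Big(\frac{4\Lambda_K^2}{\gamma^2}\vee\frac1{\mu^2}\Big).
\]
Moreover, $\limsup_{K\to\infty}\eta K\Lh(\theta_K)\le\mu^{-2}$.
\end{theo}

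For fixed $H$ the loss can tend to zero only if $\|U^{(k)}\|\to\infty$. Theorem~\ref{thm:all} therefore covers iterates that have left every bounded neighborhood of the initialization.

\begin{rem}[Two-layer networks]
Consider a two-layer network of width $m$ with fixed outer weights $\pm1/\sqrt m$, inputs in the unit ball, and an activation whose first two derivatives are bounded by $1$. Its gradient and Hessian are bounded everywhere by $\beta=1$ and $\kappa=1/\sqrt m$. The proofs of Theorems~\ref{thm:train} and~\ref{thm:gen} and of Corollary~\ref{cor:good} then apply with $\CB$ replaced by the whole space. Condition \eqref{eq:Hcor} becomes $m\ge625\Lambda_K^2/\gamma^4$. Compared with \citet{taheri}, this halves the power of the logarithm in both the width and the generalization gap.
\end{rem}

\section{Lower bounds for an antipodal-token model}\label{sec:lower}

We now show that the preceding bounds cannot be improved. Proofs are in Appendix~\ref{app:lower}.

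\paragraph{Data model.}
Let $T$ be even, and let $\sigma\in\{\pm1\}^T$ have equally many entries of each sign. The input $X=\sigma x^\top$ consists of $T/2$ copies of each of the tokens $x$ and $-x$. For such inputs, $\varphi(XWX^\top)X=\tanh(x^\top Wx)\,\sigma x^\top$. Hence
\begin{equation}\label{eq:tanh}
\Phi(\sigma x^\top;\theta)=\frac1{\sqrt H}\sum_{h=1}^H(\sigma^\top U_hx)\tanh(x^\top W_hx).
\end{equation}
Take $d=2$ and $r=R/3$. The data model has one common point and two rare points:
\begin{equation}\label{eq:DM}\tag{DM}
x_{\circ}=r(1,0)^\top\ \text{ with label }+1,\qquad\qquad x_\pm=r(2,\pm2)^\top\ \text{ with label }-1.
\end{equation}
A training set drawn from these points is \emph{$p$-balanced} if each of $x_+$ and $x_-$ makes up a fraction $p/2$ of it. A single head can fit \eqref{eq:DM} to arbitrarily small loss: take $W_h=r^{-2}\diag(1,-2)$ and let $U_h$ be a large positive multiple of $\sigma e_1^\top$. The failures below are thus failures of optimization.

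\subsection{Training with too few heads}

\begin{theo}[Necessary number of heads]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $T$ be even, $R,B\ge1$, $0<\gamma\le\sqrt TR^3B/45$ and $c\log n\ge\sqrt TRB$. Suppose
\[
\sqrt H\le\frac{c\sqrt TR^5B\log n}{\gamma^2}.
\]
Then there is an initialization that is $(B,1,\gamma)$-good for every training set drawn from \eqref{eq:DM}, and from which GD behaves as follows.
\begin{itemize}
\item[(i)] There is such a training set of size $n$ on which $\theta_K$ misclassifies at least $\sqrt n-2$ samples, for all $K\ge1$ and all $\eta\le1/\kappa$.
\item[(ii)] There is a distribution on \eqref{eq:DM} for which $\E[\err(\theta_K)]\ge n^{-3/4}/24$, for all $K\ge1$ and all $\eta\le1/\kappa$.
\end{itemize}
\end{theo}

Since $\kappa\le\beta^2$, the theorem covers every step-size allowed in Section~\ref{sec:good}. The initialization has $W_h=0$ for all $h$, so it also satisfies the original form of P1.

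Theorems~\ref{thm:all} and~\ref{thm:lower} together identify the threshold \eqref{eq:Hstar}. In the parameter range of Theorem~\ref{thm:lower}, and for $B_\Phi\le\log n$, GD reaches zero loss from every good initialization if $H\ge CH_\star$, with $C$ absolute. It fails to do so if $H\le c^2H_\star$. By part (ii), for fixed $T,R,B,\gamma$, the same number of heads is necessary for a test error of order $\mathrm{polylog}(n)/n$.

The construction also settles the exponent in the general theorem.

\begin{propo}[The exponent $4$ is optimal]\label{prop:exponent}
Let $d=T=2$ and $R=1$. For every $C\ge1$ there are a training set and a constant $M$ such that the following holds. For every $H$ there are $\theta_0$ and $\tb$ with $\mn{\theta_0}\le1$, $\mn{\tb}\le M$ and $D^2=\|\tb-\theta_0\|^2\le M\sqrt H$, for which
\[
\Lh(\theta_K)>C\Big(\Lh(\tb)+\frac{D^2}{\eta K}\Big)\qquad\text{for all }\eta\le\frac18\text{ and }K=\Big\lfloor\frac{D^2}{\eta\Lh(\tb)}\Big\rfloor .
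\]
\end{propo}

As $H\to\infty$, these examples eventually satisfy any condition of the form $H\ge C'D^{4-\varepsilon}$ with $0<\varepsilon<4$, even if $C'$ depends on $d,T,R$ and $M$. No such condition can therefore imply a bound of the form proved by \citet{deora}.

\subsection{Is the test error optimal?}

The rate in Corollary~\ref{cor:good}(iii) cannot be improved by any algorithm. This follows by embedding the classical construction of \citet{ehrenfeucht} in the antipodal-token model.

\begin{propo}[Minimax test error]\label{prop:minimax}
Let $T$ be even, $R,B\ge1$ and $H\ge1$. Suppose $N=\lfloor\beta^2/(40\gamma^2)\rfloor$ satisfies $2\le N\le n$, and let $d=N+1$. There is a point $\theta_0$ such that every learning rule has expected test error at least $\beta^2/(960\gamma^2n)$ on some distribution for which $\theta_0$ is almost surely $(B,1,\gamma)$-good.
\end{propo}

\section{Proof sketches}\label{sec:sketch}

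\subsection{Training analysis}
Linearizing the model between an iterate and the target changes each margin by $O(\kappa D^2)$. Earlier analyses make this error $O(1)$. Under NTK separability the target has margins of order $\gamma D$, so it is enough that $\kappa D^2\lesssim\gamma D$. With $D$ of order $\log(K)/\gamma$, this is \eqref{eq:Hcor}. Lemma~\ref{lem:compare} absorbs the error into the factor $e^\lambda$, and it also produces the term $\lambda\Gh/2$. Summing that term gives \eqref{eq:Gsum}, which keeps every decoder bounded.

For Theorem~\ref{thm:all}, we use Corollary~\ref{cor:good} until all training margins are large. From then on, linearity of the model in $U$ gives $\|\nabla\Lh\|\ge\mu\Lh$, by an induction that compares the margins with the length of the trajectory.

\subsection{Generalization analysis}
By Lemma~\ref{lem:expand}, a perturbation of the trajectory is amplified by at most the exponential of $\kappa\eta\sum_k\Gh$. By \eqref{eq:Gsum} this factor is at most $e$, however large $\lambda$ is. The same sum bounds the average perturbation caused by deleting one sample. Applying the resulting stability bound to a ramp loss of width $a$ divides it by $a$. Taking $a$ of order $\log K$ removes the last logarithm from the test error.

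\subsection{Lower bound}
We set all but about $\gamma^2H$ heads to zero, and GD leaves those heads at zero. The other heads produce outputs of scale $\alpha\approx\gamma^2\sqrt H$. If the rare points have frequency $p\le e^{-C\alpha}$, the common point drives the softmax into saturation before the rare points affect the gradient. The rare points have larger logits, so they saturate faster, and on the wrong side. An invariant region shows that their gradient never catches up.

\section{Concluding remarks}

Under the good-initialization conditions of \citet{deora}, the number of heads that GD needs is of order $TR^{10}B^2\log^2(n)/\gamma^4$. At this order GD also attains the minimax test error. We have not optimized the absolute constants.

The lower bound is a worst case over good initializations, and particular ones, such as Gaussian initialization, may need fewer heads. It does not address the dependence on $B_\Phi$ when $B_\Phi\gg\log n$. Our generalization bounds hold in expectation and for horizons satisfying \eqref{eq:Hcor}. We do not know whether a dimension-free test-error bound persists for all $K$ at fixed $H$.

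\appendix

\section{Gradient and Hessian calculations}\label{app:A}

The stability argument uses objectives from which one sample has been deleted. We therefore prove Lemmas~\ref{lem:compare} and~\ref{lem:expand} and Theorem~\ref{thm:train} in a slightly more general form. In those three proofs, the sums defining $\Lh$ and $\Gh$ may run over any subset of $[n]$, with the factor $1/n$ unchanged.

\subsection{Proof of Proposition~\ref{prop:model}}

Fix a head $(U_h,W_h)$ and a direction $(\dot U,\dot W)$. Let $u_t$ and $\dot u_t$ be the rows of $U_h$ and $\dot U$. For $t\in[T]$, let $\E_t$ and $\Cov_t$ refer to a random index $j\in[T]$ with probabilities proportional to $\exp(x_t^\top W_hx_j)$. Define
\[
a=u_t^\top x_j,\qquad \dot a=\dot u_t^\top x_j,\qquad b=x_t^\top\dot Wx_j .
\]
These satisfy $|a|\le R\|u_t\|$, $|\dot a|\le R\|\dot u_t\|$ and $|b|\le R^2\|\dot W\|$. The output of the head at $(U_h+\epsilon\dot U,W_h+\epsilon\dot W)$ is
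\[
\phi(\epsilon)=\sum_{t=1}^T\frac{\E_t[(a+\epsilon\dot a)e^{\epsilon b}]}{\E_t[e^{\epsilon b}]}.
\]
Differentiating gives
\[
\phi'(0)=\sum_t\big(\E_t\dot a+\Cov_t(a,b)\big),\qquad
\phi''(0)=\sum_t\Big(2\Cov_t(\dot a,b)+\E_t\big[(a-\E_ta)(b-\E_tb)^2\big]\Big).
\]
A standard deviation is at most the supremum norm. Also $\sum_t\|u_t\|\le\sqrt T\|U_h\|$, and likewise for $\dot U$. Hence
\begin{align*}
|\phi'(0)|&\le\sqrt TR\|\dot U\|+\sqrt TR^3\|U_h\|\|\dot W\|,\\
|\phi''(0)|&\le2\sqrt TR^3\|\dot U\|\|\dot W\|+2\sqrt TR^5\|U_h\|\|\dot W\|^2\\
&\le\sqrt TR^3(1+2R^2\|U_h\|)\big(\|\dot U\|^2+\|\dot W\|^2\big).
\end{align*}
The gradient of $\Phi$ is the concatenation of the gradients of the heads, divided by $\sqrt H$. Its Hessian is block diagonal with the same scaling. The three bounds follow. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}

Since $\CB$ is convex, Taylor's theorem and \eqref{eq:onC} give
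\[
\inp{\nabla f_i(\theta)}{\tb-\theta}\ge f_i(\tb)-f_i(\theta)-\frac\lambda2=\frac\lambda2+\big(f_i(\tb)-\lambda-f_i(\theta)\big).
\]
As $\ell$ is convex and decreasing, $|\ell'(z)|(z'-z)\ge\ell(z)-\ell(z')$ for all $z,z'$. As $\log\ell$ is $1$-Lipschitz, $\ell(z-\lambda)\le e^\lambda\ell(z)$. Therefore
\[
|\ell'(f_i(\theta))|\,\inp{\nabla f_i(\theta)}{\tb-\theta}\ge\frac\lambda2|\ell'(f_i(\theta))|+\ell(f_i(\theta))-e^\lambda\ell(f_i(\tb)).
\]
Summing over $i$ and dividing by $n$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:expand}}

Let $\Delta=\theta-\theta'$ and $a_i=\int_0^1\nabla f_i(\theta'+t\Delta)\,dt$. Then $f_i(\theta)-f_i(\theta')=\inp{a_i}{\Delta}$. By \eqref{eq:onC}, $\|a_i\|\le\beta$, and both $\nabla f_i(\theta)$ and $\nabla f_i(\theta')$ are within $\kappa\|\Delta\|/2$ of $a_i$. By the mean value theorem,
\[
\ell'(f_i(\theta))-\ell'(f_i(\theta'))=c_i\inp{a_i}{\Delta}\qquad\text{for some }c_i\in[0,1/4].
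\]
Replacing both gradients of $f_i$ by $a_i$, we obtain
\[
\nabla\Lh(\theta)-\nabla\Lh(\theta')=A\Delta+\xi,\qquad A=\frac1n\sum_ic_ia_ia_i^\top,\qquad\|\xi\|\le\frac\kappa2\big(\Gh(\theta)+\Gh(\theta')\big)\|\Delta\|.
\]
Since $0\preceq\eta A\preceq I$, we have $\|(I-\eta A)\Delta\|\le\|\Delta\|$. The triangle inequality finishes the proof. \qed

\section{Training analysis}\label{app:train}

Write $\Lh_k=\Lh(\theta_k)$ and $\Gh_k=\Gh(\theta_k)$.

\subsection{Proof of Theorem~\ref{thm:train}}

The first condition in \eqref{eq:cond} says that $5\kappa D^2\le\lambda$. We prove by induction that, for $0\le k\le K$,
\begin{equation}\label{eq:induct}
\|\theta_k-\tb\|^2+\eta\sum_{j<k}\Big(\frac32\Lh_j+\lambda\Gh_j\Big)\le D^2+2\eta ke^\lambda\Lh(\tb).
\end{equation}
For $k=0$ this is an equality.

Suppose that \eqref{eq:induct} holds for some $k\le K$. Its right side is at most $5D^2$ by \eqref{eq:cond}. Using $\Gh_j\le\Lh_j$, we get
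\begin{equation}\label{eq:conseq}
\|\theta_k-\tb\|^2\le5D^2\le\frac\lambda\kappa,\qquad \eta\sum_{j<k}\Gh_j\le\frac{5D^2}{1+\lambda}\le\frac1\kappa .
\end{equation}
The last bound in \eqref{eq:onC} holds everywhere. So, for every head,
\[
\|U_h^{(k)}\|\le B+\frac\kappa5\,\eta\sum_{j<k}\Gh_j\le2B .
\]
Thus $\theta_k\in\CB$. In particular, $\eta^2\|\nabla\Lh(\theta_k)\|^2\le\eta^2\beta^2\Gh_k^2\le\eta\Lh_k/2$. Lemma~\ref{lem:compare} applies to $\theta_k$ and $\tb$, and gives
\begin{align*}
\|\theta_{k+1}-\tb\|^2&=\|\theta_k-\tb\|^2-2\eta\inp{\nabla\Lh(\theta_k)}{\theta_k-\tb}+\eta^2\|\nabla\Lh(\theta_k)\|^2\\
&\le\|\theta_k-\tb\|^2-\eta\Big(\frac32\Lh_k+\lambda\Gh_k\Big)+2\eta e^\lambda\Lh(\tb).
\end{align*}
This proves \eqref{eq:induct} for $k+1$ and completes the induction.

We have shown that $\theta_0,\dots,\theta_K\in\CB$. From \eqref{eq:conseq} we obtain \eqref{eq:Gsum} and $\|\theta_k-\theta_0\|\le(1+\sqrt5)D\le4D$. On the convex set $\CB$,
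\[
\|\nabla^2\Lh\|\le\beta^2/4+\kappa\le2\beta^2\le1/\eta .
\]
Hence $\Lh_{k+1}\le\Lh_k$ for $k<K$, and $K\Lh_K\le\sum_{k=1}^K\Lh_k\le\sum_{k<K}\Lh_k$. Now \eqref{eq:trainbound} follows from \eqref{eq:induct} with $k=K$. \qed

\subsection{Proof of Corollary~\ref{cor:good}(i)}\label{app:target}

Write $\Lambda=\Lambda_K\ge1$. Condition \eqref{eq:Hcor} says that $25\kappa\Lambda\le\gamma^2$. Set
\[
D=\frac{2\Lambda}\gamma,\qquad\lambda=\frac{4\Lambda}5 .
\]
Then $5\kappa D^2\le\lambda$, which is the first condition in \eqref{eq:cond}.

The separator in P3 may be concentrated on a few heads, so we replace it by the maximum-margin separator. Let $a$ be the point of least norm in the convex hull of the vectors $\nabla f_i(\theta_0)$. By P3, $\|a\|\ge\inp a{\theta_\star}\ge\gamma$. By minimality, $\inp{\nabla f_i(\theta_0)}a\ge\|a\|^2$ for every $i$. Define
\[
\tb=\theta_0+D\,\frac a{\|a\|}.
\]
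By \eqref{eq:onC}, each decoder block of $a$ has norm at most $\kappa/5$. Each decoder of $\tb$ therefore has norm at most $B+\kappa D/(5\gamma)\le B+2/125$, and $\tb\in\CB$.

Taylor's theorem and P2 give
\[
f_i(\tb)\ge-B_\Phi+\gamma D-\frac{\kappa D^2}2\ge-B_\Phi+2\Lambda-\frac\lambda{10}.
\]
Since $11\lambda/10\le\Lambda$ and $\ell(z)\le e^{-z}$,
\[
e^\lambda\Lh(\tb)\le e^{B_\Phi-\Lambda}\le\frac1{\gamma^2\eta K}.
\]
The last condition in \eqref{eq:cond} follows, because $\gamma^{-2}\le2D^2$. Theorem~\ref{thm:train} now gives $\theta_K\in\CB$ and
\[
\Lh(\theta_K)\le\frac{4+8\Lambda^2}{3\gamma^2\eta K}\le\frac{4\Lambda^2}{\gamma^2\eta K},
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

\paragraph{First phase.}
Let $\bar\Lambda=\gamma^2/(25\kappa)$. By hypothesis, $\bar\Lambda\ge24(B_\Phi+\log n)\ge24$. Note that $\mu=\bar\Lambda/(4B\sqrt H)$. Put
\[
K_0=\Big\lfloor\frac{e^{\bar\Lambda-B_\Phi}}{\gamma^2\eta}\Big\rfloor .
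\]
Since $\gamma^2\eta\le1/2$, we have $K_0\ge1$ and $\gamma^2\eta K_0\ge e^{\bar\Lambda-B_\Phi}/2$. For $K\le K_0$ we have $\Lambda_K\le\bar\Lambda$, so Corollary~\ref{cor:good}(i) proves the theorem for these $K$. It also gives $\theta_{K_0}\in\CB$ and $\Lh_{K_0}\le8\bar\Lambda^2e^{B_\Phi-\bar\Lambda}$.

Define $q_k=\log(1/(n\Lh_k))$. Using $\bar\Lambda\ge24$,
\begin{equation}\label{eq:qstart}
q_{K_0}\ge\frac{23}{24}\bar\Lambda-\log(8\bar\Lambda^2)\ge1+\frac{\bar\Lambda}2 .
\end{equation}

\paragraph{Second phase.}
For $k\ge K_0$, let
\[
\nu_k=2B\sqrt H+\eta\sum_{j=K_0}^{k-1}\|\nabla\Lh(\theta_j)\|,\qquad\rho_k=\frac{\nu_k}{2B\sqrt H}\ge1 .
\]
Then $\|U^{(k)}\|\le\nu_k$. We prove by induction that
\begin{equation}\label{eq:qinv}
q_k\ge1+\mu\nu_k\qquad\text{for all }k\ge K_0 .
\end{equation}
The case $k=K_0$ is \eqref{eq:qstart}. Assume \eqref{eq:qinv} at $k$ and write $q=q_k$. Since $\mu\nu_k=\rho_k\bar\Lambda/2\ge12\rho_k$, we have $q\ge13$ and $\rho_k\le q/12$. Since $\Lh_k\le e^{-q}$,
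\begin{equation}\label{eq:delta}
\delta:=4\rho_k^2\Lh_k\le q^2e^{-q}<\log2 .
\end{equation}

\emph{Descent.} Let $\rho\ge1$. On the convex set $\{\|U\|\le2B\sqrt H\rho\}$, Proposition~\ref{prop:model} and $\mn U\le\|U\|$ give $\|\nabla f_i\|\le\beta\rho$ and $\|\nabla^2f_i\|\le5\sqrt TR^5B\rho\le\beta^2\rho^2$. By \eqref{eq:logistic}, on this set
\begin{equation}\label{eq:far}
\|\nabla\Lh\|\le\beta\rho\Lh,\qquad\|\nabla^2\Lh\|\le2\beta^2\rho^2\Lh .
\end{equation}
The step from $\theta_k$ has length $\nu_{k+1}-\nu_k\le\eta\beta\rho_k\Lh_k\le\rho_k\le\nu_k$. So \eqref{eq:far} holds with $\rho=2\rho_k$ on the whole segment $[\theta_k,\theta_{k+1}]$. Along the segment, $\log\Lh$ changes by at most $2\eta\beta^2\rho_k^2\Lh_k\le\delta<\log2$. Hence $\Lh\le2\Lh_k$ there, and $\|\nabla^2\Lh\|\le16\beta^2\rho_k^2\Lh_k\le2\delta/\eta$. Taylor's theorem yields
\begin{equation}\label{eq:descent}
\Lh_{k+1}\le\Lh_k-\eta(1-\delta)\|\nabla\Lh(\theta_k)\|^2 .
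\end{equation}

\emph{Gradient lower bound.} Write $f_i=f_i(\theta_k)$ and $\ell_i=\ell(f_i)$, so that $\ell_i\le n\Lh_k=e^{-q}$. Using $1-e^{-x}\ge x-x^2$ and $e^x-1\le xe^x$,
\[
|\ell'(f_i)|=1-e^{-\ell_i}\ge(1-e^{-q})\ell_i,\qquad
f_i=-\log(e^{\ell_i}-1)\ge-\log\ell_i-\ell_i\ge(1-e^{-q})q .
\]
The model is linear in $U$, so $\inp{\nabla_Uf_i(\theta_k)}{U^{(k)}}=f_i$. Therefore
\[
\nu_k\|\nabla\Lh(\theta_k)\|\ge-\inp{\nabla_U\Lh(\theta_k)}{U^{(k)}}=\frac1n\sum_i|\ell'(f_i)|f_i\ge(1-e^{-q})^2q\,\Lh_k .
\]
By \eqref{eq:delta} and $q\ge13$,
\[
(1-\delta)(1-e^{-q})^2q\ge q-(q^3+2q)e^{-q}\ge q-1\ge\mu\nu_k .
\]
We conclude that $(1-\delta)\|\nabla\Lh(\theta_k)\|\ge\mu\Lh_k$.

\emph{Closing the induction.} Insert this bound into \eqref{eq:descent}, and use $\nu_{k+1}-\nu_k=\eta\|\nabla\Lh(\theta_k)\|\ge\eta\mu\Lh_k$. This gives
\begin{equation}\label{eq:contract}
\Lh_{k+1}\le\Lh_k\big(1-\mu(\nu_{k+1}-\nu_k)\big)\le\Lh_k\big(1-\eta\mu^2\Lh_k\big).
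\end{equation}
The first inequality implies $q_{k+1}\ge q_k+\mu(\nu_{k+1}-\nu_k)$, which proves \eqref{eq:qinv} at $k+1$.

\paragraph{The rate.}
By \eqref{eq:contract}, $1/\Lh_{k+1}\ge1/\Lh_k+\eta\mu^2$ for all $k\ge K_0$. Since $\Lambda_K$ is nondecreasing in $K$, for $K\ge K_0$ we get
\[
\frac1{\Lh_K}\ge\frac{\gamma^2\eta K_0}{4\Lambda_{K_0}^2}+\eta\mu^2(K-K_0)\ge\eta K\min\Big\{\frac{\gamma^2}{4\Lambda_K^2},\,\mu^2\Big\}.
\]
This is the stated bound. The first inequality also gives the claim about the limit superior. \qed

\section{Generalization analysis}\label{app:gen}

\subsection{Proof of Theorem~\ref{thm:gen}}

Let $\Lh^{\neg i}$ and $\Gh^{\neg i}$ be $\Lh$ and $\Gh$ with the $i$-th term deleted. Let $\theta_k^{\neg i}$ be the iterates of GD on $\Lh^{\neg i}$, started at $\theta_0$ with step-size $\eta$. They do not depend on $(X_i,y_i)$.

Since $\Lh^{\neg i}(\tb)\le\Lh(\tb)$, Theorem~\ref{thm:train} applies to this run with the same target. Thus both runs stay in $\CB$ up to time $K$. By \eqref{eq:conseq} and $\Gh^{\neg i}\le\Gh$,
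\begin{equation}\label{eq:amplify}
\frac{\eta\kappa}2\sum_{k<K}\big(\Gh^{\neg i}(\theta_k)+\Gh^{\neg i}(\theta_k^{\neg i})\big)\le1 .
\end{equation}
Lemma~\ref{lem:expand}, applied to $\Lh^{\neg i}$, gives
\[
\|\theta_{k+1}-\theta_{k+1}^{\neg i}\|\le\Big(1+\frac{\eta\kappa}2\big(\Gh^{\neg i}(\theta_k)+\Gh^{\neg i}(\theta_k^{\neg i})\big)\Big)\|\theta_k-\theta_k^{\neg i}\|+\frac{\eta\beta}n|\ell'(f_i(\theta_k))| .
\]
By \eqref{eq:amplify}, the product of the expansion factors is at most $e$. We unroll the recursion, average over $i$, and use \eqref{eq:Gsum}:
\begin{equation}\label{eq:stab}
\frac1n\sum_{i=1}^n\|\theta_K-\theta_K^{\neg i}\|\le\frac{e\beta}n\,\eta\sum_{k<K}\Gh(\theta_k)\le\frac{5e\beta D^2}{(1+\lambda)n}.
\end{equation}

Let $\psi:\R\to\R$ be $c$-Lipschitz and let $\Psi(\theta)=\E_{(X,y)}\psi(y\Phi(X;\theta))$. Both $\Psi$ and $\psi\circ f_i$ are $c\beta$-Lipschitz on $\CB$. By independence, $\E\,\Psi(\theta_K^{\neg i})=\E\,\psi(f_i(\theta_K^{\neg i}))$. Hence, by \eqref{eq:stab} and $10e\le28$,
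\begin{equation}\label{eq:psi}
\E\Big[\Psi(\theta_K)-\frac1n\sum_i\psi(f_i(\theta_K))\Big]\le2c\beta\,\E\Big[\frac1n\sum_i\|\theta_K-\theta_K^{\neg i}\|\Big]\le c\,\Gamma .
\end{equation}
Taking $\psi=\ell$ proves the first claim.

For the second, take $\psi(z)=\min\{1,\max\{0,1-z/a\}\}$. This function is $(1/a)$-Lipschitz, and
\[
\mathbf 1\{z\le0\}\le\psi(z)\le\frac{\ell(z)}{\ell(a)}\le2e^a\ell(z),
\]
because $\ell(a)\ge e^{-a}/2$. Substituting into \eqref{eq:psi} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:good}(ii) and (iii)}

Use the target from Appendix~\ref{app:target}. The values $D=2\Lambda_K/\gamma$ and $\lambda=4\Lambda_K/5$ are deterministic. Theorem~\ref{thm:gen} then holds with $\Gamma\le140\beta^2\Lambda_K/(\gamma^2n)$, which proves (ii).

For (iii), let $N=\gamma^2\eta K$. Since $\log N\ge B_\Phi\ge1$, we have $\Lambda_K\le2\log N$. Choose $a=\frac14\log N$ in Theorem~\ref{thm:gen}. By part (i),
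\[
\E[\err(\theta_K)]\le\frac{32\log^2N}{N^{3/4}}+\frac{1120\beta^2}{\gamma^2n}.
\]
Now $\log^2N\le9N^{1/4}$ and $N\ge n^2$, so the first term is at most $288/n$. Since $\gamma\le\beta$, claim (iii) follows. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Reduction to three variables}

By \eqref{eq:tanh}, at the input $\sigma x^\top$,
\begin{equation}\label{eq:antigrad}
\nabla_{U_h}\Phi=\frac{\tanh(x^\top W_hx)}{\sqrt H}\,\sigma x^\top,\qquad
\nabla_{W_h}\Phi=\frac{(\sigma^\top U_hx)\sech^2(x^\top W_hx)}{\sqrt H}\,xx^\top .
\end{equation}
Both gradients vanish when $(U_h,W_h)=(0,0)$, so GD never moves such a head.

Fix $m\in[H]$. Let $\theta(v,s,w)$ be the parameter with
\[
U_h=\frac{Bv}{\sqrt T}\,\sigma e_1^\top,\qquad W_h=\frac1{r^2}\diag(s,-w)\qquad\text{for }h\le m,
\]
and with all other heads equal to zero. Put
\[
\alpha=\frac{m\sqrt T\,rB}{\sqrt H},\qquad z=4(s-w).
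\]
At $\theta(v,s,w)$, the margin $y\Phi$ equals $\alpha v\tanh s$ on the common point and $-2\alpha v\tanh z$ on both rare points. We initialize at $\theta_0=\theta(1,0,0)$.

\begin{lemma}[The initialization is good]\label{lem:good}
For every training set drawn from \eqref{eq:DM}, the point $\theta_0$ is $(B,1,\gamma)$-good whenever $\gamma\le\frac1{45}\sqrt TR^3B\sqrt{m/H}$.
\end{lemma}

\begin{proof}
Each head has norm at most $B$, and the output is zero, so P1 and P2 hold. Let $\theta_\star$ have key-query blocks $\diag(3,-4)/(5\sqrt m)$ for $h\le m$, and all other blocks zero. It is a unit vector. By \eqref{eq:antigrad}, the quantity $y\inp{\nabla\Phi}{\theta_\star}$ equals $\frac35\sqrt Tr^3B\sqrt{m/H}$ on the common point and $\frac85\sqrt Tr^3B\sqrt{m/H}$ on the rare points. Since $\frac35r^3=R^3/45$, P3 holds.
\end{proof}

Now consider a $p$-balanced training set, and define
\begin{gather*}
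g=(1-p)\,|\ell'(\alpha v\tanh s)|,\qquad b=p\,|\ell'(-2\alpha v\tanh z)|,\\
\tau=\frac{\eta\sqrt Tr^5B}{\sqrt H},\qquad\chi=\frac1{r^4B^2},\qquad P=\tau vg\sech^2s,\qquad Q=8\tau vb\sech^2z .
\end{gather*}
We have $\frac12(x_++x_-)=2re_1$ and $\frac12(x_+x_+^\top+x_-x_-^\top)=4r^2I$. By \eqref{eq:antigrad}, for $h\le m$,
\begin{align*}
-\nabla_{U_h}\Lh&=\frac r{\sqrt H}\,(g\tanh s-2b\tanh z)\,\sigma e_1^\top,\\
-\nabla_{W_h}\Lh&=\frac{\sqrt Tr^3Bv}{\sqrt H}\,\big(g\sech^2(s)\,e_1e_1^\top-8b\sech^2(z)\,I\big).
\end{align*}
So one GD step maps $\theta(v,s,w)$ to $\theta(v^+,s^+,w^+)$, where
\begin{equation}\label{eq:dyn}
v^+=v+\chi\tau(g\tanh s-2b\tanh z),\qquad s^+=s+P-Q,\qquad w^+=w+Q .
\end{equation}
Since $R,B\ge1$, we have $\chi\le81$. If $\eta\le1/\kappa$, we also have
\[
\chi\tau=\frac{\eta\sqrt TR}{3B\sqrt H}\le\frac{\eta\kappa}{15}\le\frac1{15}.
\]

\subsection{Key lemma}

\begin{lemma}[Invariant region]\label{lem:trap}
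Let $\eta\le1/\kappa$, and let the training set be $p$-balanced with $0\le p\le e^{-180\alpha}/100$. Then both rare points have negative margin at $\theta_k$ for every $k\ge1$.
\end{lemma}

\begin{proof}
First note that
\begin{equation}\label{eq:smallv}
0\le v\le180\quad\Longrightarrow\quad g\ge\frac{1-p}{1+e^{180\alpha}}\ge\frac{e^{-180\alpha}}4\ge24p .
\end{equation}
We show that the update \eqref{eq:dyn} preserves the four conditions
\[
\text{(a) }\ 0\le2w\le s,\qquad\text{(b) }\ v\ge1,\qquad\text{(c) }\ v^2\le1+2\chi\sinh^2s,\qquad\text{(d) }\ g\ge p/8 .
\]
They hold at $(v,s,w)=(1,0,0)$, where (d) follows from \eqref{eq:smallv}. Assume that they hold at $(v,s,w)$. Then $0\le2s\le z\le4s$. The rare points have nonpositive margin, so $p/2\le b\le p$.

\medskip\noindent\emph{Condition (a).}
We claim that $g\cosh^2s\ge24p$. If $\cosh^2s\ge192$, this follows from (d). Otherwise (c) gives $v^2\le1+162\cdot192<180^2$, and the claim follows from \eqref{eq:smallv}.

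Since $\cosh z\ge\cosh2s\ge\cosh^2s$, the claim gives
\[
3Q\le24\tau vp\sech^4s\le\tau vg\sech^2s=P .
\]
Consequently,
\begin{equation}\label{eq:sgrow}
0\le2Q\le\tfrac23P\le s^+-s\le P .
\end{equation}
This proves $0\le2w^+\le s^+$. As $P>0$, it also shows that $s^+>0$.

\medskip\noindent\emph{Condition (b).}
If $v\le2$, then $g\ge24p\ge8b$ by \eqref{eq:smallv}. Also $\tanh z\le\tanh4s\le4\tanh s$. Hence $v^+\ge v\ge1$. If $v>2$, then $v^+\ge v-2\chi\tau\ge1$.

\medskip\noindent\emph{Condition (c).}
Let $\epsilon=\chi\tau g\tanh s$. Then $1\le v^+\le v+\epsilon$ and $0\le\epsilon\le1/15\le v/15$. Therefore
\[
(v^+)^2-v^2\le\tfrac{31}{15}v\epsilon=\tfrac{31}{15}\chi P\sinh s\cosh s .
\]
On the other hand, convexity of $\sinh^2$ and \eqref{eq:sgrow} give
\[
2\chi(\sinh^2s^+-\sinh^2s)\ge\tfrac83\chi P\sinh s\cosh s .
\]
Since $31/15<8/3$, condition (c) is preserved.

\medskip\noindent\emph{Condition (d).}
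Let $g^+$ be the value of $g$ after the step. If $v\le179$, then $v^+\le180$, and \eqref{eq:smallv} gives $g^+\ge24p$.

Suppose $v>179$. By (c) and $\chi\le81$, we have $\sinh^2s\ge1$, so $\tanh^2s\ge1/2$. Again by (c),
\[
v^2\le2(v^2-1)\le4\chi\sinh^2s\le\chi\cosh^4s .
\]
Let $F=v\tanh s$ and $F^+=v^+\tanh s^+$, and write
\[
F^+-F=(v^+-v)\tanh s+v^+(\tanh s^+-\tanh s).
\]
Since $b\ge p/2$ and $\tanh z\tanh s\ge1/2$, the first term is at most $\chi\tau(g-p/2)$. For the second term, use $v^+\le2v$, concavity of $\tanh$ on $[0,\infty)$, and \eqref{eq:sgrow}. They bound it by
\[
2vP\sech^2s=2\tau gv^2\sech^4s\le2\chi\tau g .
\]
Thus
\[
F^+-F\le\chi\tau\,(3g-p/2).
\]
If $g\le p/6$, then $F^+\le F$, and so $g^+\ge g\ge p/8$.

If $g>p/6$, note that $F\ge1$ implies $g\le e^{-\alpha}$. Then $\alpha(F^+-F)\le\alpha e^{-\alpha}/5\le1/5$. The function $\log|\ell'|$ is decreasing and $1$-Lipschitz, so $g^+\ge e^{-1/5}g\ge e^{-1/5}p/6\ge p/8$.

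\medskip
The four conditions therefore hold at all iterates. For $k\ge1$ we have $v\ge1$ and $z\ge2s>0$. The margin $-2\alpha v\tanh z$ of the rare points is then negative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $c=10^{-6}$ and
\[
m=\Big\lceil\frac{45^2\gamma^2H}{TR^6B^2}\Big\rceil .
\]
The bound on $\gamma$ gives $1\le m\le H$. By Lemma~\ref{lem:good}, $\theta_0$ is $(B,1,\gamma)$-good. The hypotheses on $H$ and $n$ give
\[
\alpha=\frac{m\sqrt TRB}{3\sqrt H}\le\frac{675\gamma^2\sqrt H}{\sqrt TR^5B}+\frac{\sqrt TRB}3\le676\,c\log n .
\]
Hence $180\alpha\le\frac14\log n$. Since $\log n\ge1/c$, we also have $n^{1/4}\ge100$. It follows that $e^{-180\alpha}/100\ge n^{-1/2}$. So Lemma~\ref{lem:trap} applies to every $p$-balanced training set with $p\le n^{-1/2}$.

\medskip\noindent\emph{Part (i).}
Take $\lfloor\sqrt n/2\rfloor$ copies of each rare point, and fill the rest of the training set with the common point. There are at least $\sqrt n-2$ rare samples. By Lemma~\ref{lem:trap}, all of them are misclassified at every iterate.

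\medskip\noindent\emph{Part (ii).}
Let $p_0=1/(4\sqrt n)$. Give probability $p_0/2$ to each rare point, and the remaining probability to the common point. The number $N$ of rare training samples is binomial with parameters $n$ and $p_0$. It is even with probability $\frac12(1+(1-2p_0)^n)\ge\frac12$. By Markov's inequality, it exceeds $\sqrt n$ with probability at most $\frac14$. So, with probability at least $\frac14$, $N$ is even and at most $\sqrt n$.

Condition on such a value of $N$. If $N=0$, the training set is balanced. If $N\ge2$, it is balanced with probability
\[
\binom N{N/2}2^{-N}\ge\frac1{\sqrt{2N}}\ge\frac1{\sqrt2\,n^{1/4}} .
\]
When it is balanced, Lemma~\ref{lem:trap} gives $\err(\theta_K)\ge p_0$ for all $K\ge1$. Therefore
\[
\E[\err(\theta_K)]\ge\frac14\cdot\frac1{\sqrt2\,n^{1/4}}\cdot\frac1{4\sqrt n}\ge\frac{n^{-3/4}}{24},
\]
which proves (ii). \qed

\subsection{Proof of Proposition~\ref{prop:exponent}}

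Use the construction above with $T=2$, $R=B=1$ and $m=\lceil\sqrt H\rceil\le H$. Since $\sqrt H\le m\le2\sqrt H$, we have $\sqrt2/3\le\alpha\le1$. Also $1/\kappa=\sqrt H/(5\sqrt2)\ge1/8$.

Fix $n$ with $p=2/n\le e^{-180}/100$. Let the training set contain each rare point once and the common point $n-2$ times. By Lemma~\ref{lem:trap}, $\Lh(\theta_K)\ge p\log2$ for all $H$, all $\eta\le1/8$ and all $K\ge1$.

Let $\tb=\theta(V,1,2)$ with $V\ge1$. Its margins are $\alpha V\tanh1$ and $2\alpha V\tanh4$, and both are at least $V/3$. So $\Lh(\tb)\le e^{-V/3}$. Moreover,
\[
\mn{\tb}^2=V^2+405,\qquad D^2=m\big((V-1)^2+405\big).
\]
The required bounds on $\mn\tb$ and $D^2$ hold with $M=2(V^2+405)$.

The stated $K$ is at least $1$, so $D^2/(\eta K)\le2\Lh(\tb)$. The right side of the claimed inequality is therefore at most $3Ce^{-V/3}$. This is less than $p\log2$ once $V$ is large enough, and the choice of $V$ depends only on $C$. \qed

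\subsection{Proof of Proposition~\ref{prop:minimax}}

Index the coordinates by $0,1,\dots,N$. For $j\in[N]$, consider the input $\sigma x_j^\top$ with $x_j=R(e_0+e_j)/\sqrt2$. Let every head of $\theta_0$ be $U_h=B\sigma e_0^\top/\sqrt T$, $W_h=0$. Then P1 holds, and the initial output is zero.

Given labels $y_1,\dots,y_N\in\{\pm1\}$, let $\theta_\star$ have zero decoder blocks, and let each of its key-query blocks equal $\sum_{j=1}^Ny_je_je_j^\top/\sqrt{NH}$. This is a unit vector. By \eqref{eq:antigrad},
\[
y_j\inp{\nabla\Phi(\sigma x_j^\top;\theta_0)}{\theta_\star}=\frac{\sqrt TR^3B}{\sqrt{8N}}=\frac\beta{\sqrt{40N}}\ge\gamma .
\]
So $\theta_0$ is $(B,1,\gamma)$-good for every labeling.

Give probability $1/n$ to each of $x_2,\dots,x_N$, and the remaining probability to $x_1$. Draw the labels independently and uniformly. Each $x_j$ with $j\ge2$ is absent from the training set with probability $(1-1/n)^n\ge1/4$. In that case its label is independent of the training set, and any rule errs on it with probability at least $1/2$. Averaged over the labelings, the expected test error is at least
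\[
\frac{N-1}{8n}\ge\frac{N+1}{24n}\ge\frac{\beta^2}{960\gamma^2n}.
\]
Some labeling attains at least this average. \qed

\end{document}
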